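\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Minimax Generalization Bounds for Learning\\ on Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommender systems observe feedback with probabilities that can be tiny, can depend on the feedback itself, and are known only approximately. Ha et al.\ (2024) tune one inverse-propensity weight per user-item pair so that their generalization bound stays finite. We determine the best bound on the excess risk that any learner can have. The bound is a variational formula with one term per pair. It covers every bounded convex loss on a finite label set and arbitrary label-dependent intervals for the propensities, including zero propensities. A dynamic learner attains it with no remainder. For large hypothesis classes and sparse data, a converse matches it with the leading constant, uniformly over the propensities and over all confidence levels of at least one half. For binary feedback and squared error, the formula shows that propensity errors cost only their square and that only the larger of the two label propensities of a pair affects the rate. Every reweighted risk minimizer can be worse by an unbounded factor.
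\end{abstract}

\section{Introduction}

Users choose what to rate, click and buy, so logged feedback is missing not at random (MNAR). The standard corrections are inverse propensity scoring (IPS) \cite{schnabel} and doubly robust (DR) estimation \cite{wang}. Both divide by an estimated probability of observation, and their generalization bounds diverge when that probability approaches zero.

Ha et al.\ \cite{ha} address this with the dynamic estimators D-IPS and D-DR, whose weights minimize a combination of bias and variance at each pair. Their main results, Theorems 3.5--3.7, give the minimizing parameter, a generalization bound for finite classes, and the boundedness of that bound. They leave open how to choose the objective weights and the transformation of the propensity. Sharper inequalities are known for other modified weights \cite{gabbianelli,sakhi}, and related off-policy problems have been solved up to constant or logarithmic factors when the propensities are known \cite{ma,jin}. These results do not identify the best guarantee available on MNAR data.

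In this paper we identify it, by optimizing over all learners. Our contributions are the following.
\begin{itemize}
\item[1)] We show that no choice of weights or imputation makes D-IPS or D-DR optimal, even up to a constant (Theorem~\ref{thm:limit}).
\item[2)] We construct a dynamic learner with generalization bound $\cV(\log|\cH|,\log(1/\rho))$, defined in \eqref{eq:V}. It improves on the worst-case guarantee of \cite{ha} for every choice of their parameters (Theorems~\ref{thm:upper} and~\ref{thm:compare}).
\item[3)] We prove that $\cV$ is minimax, including the leading constant, for heterogeneous, label-dependent and inaccurate propensities (Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}). This is the main result.
\item[4)] We evaluate $\cV$ for binary feedback (Section~\ref{sec:rates}).
\end{itemize}
The learner adapts exploration by optimization \cite{ls,lg,foster}. The converse uses soft covering \cite{han,cuff} and a classical change of measure \cite{ck}.

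\section{Preliminaries}

\paragraph{Data missing not at random.}
Number the user-item pairs $j=1,\dots,n$, with $n\ge2$. Labels lie in a finite set $\cY$ of size $m\ge2$, and predictions lie in a compact interval $\cA$. The loss $\ell:\cA\times\cY\to[0,1]$ is continuous and convex in the prediction, as are the normalized absolute and squared errors. A prediction matrix $\hat Y\in\cA^n$ has inaccuracy
\[
L_{\rm real}(\hat Y)=\frac1n\sum_j\ell(\hat y_j,y_j).
\]
The indicators $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent. The learner sees $z_j=y_j$ if $o_j=1$, and $z_j=\bot$ otherwise.

For each pair $j$ and label $y$, the learner is given a nonempty closed interval $\Pi_j(y)\subseteq[0,1]$. An \emph{instance} is any sequence $(y_j,p_j)_{j\le n}$ with $p_j\in\Pi_j(y_j)$. Accurate propensities correspond to $\Pi_j(y)=\{\hat p_j\}$, and rating-dependent ones to $\Pi_j(y)=\{\hat p_j(y)\}$. Wider intervals describe errors in the propensity model. Nothing is assumed about the endpoints.

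A \emph{learner} for a finite class $\cH\subset\cA^n$ is any map, possibly randomized, from $(z_j)_{j\le n}$ to $\hat Y\in\cA^n$. Its excess risk is
\[
\cE=L_{\rm real}(\hat Y)-\min_{h\in\cH}L_{\rm real}(h).
\]
The best guarantees in expectation and with probability $1-\rho$ are
\begin{align*}
\fM(K)&=\sup_{|\cH|\le K}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\E\,\cE,\\
\fM_\rho(K)&=\sup_{|\cH|\le K}\inf\{r:\text{some learner has }\Pr(\cE>r)\le\rho\text{ on every instance}\}.
\end{align*}
We write $R=\log K$ and $t=\log(1/\rho)$, with natural logarithms. The relative entropy between Bernoulli laws with means $r$ and $p$ is $\kl(r,p)$.

\paragraph{Bias-variance joint optimization.}
D-IPS and D-DR use the weights $w_j=1/f^{\alpha_j}(\hat p_j)$ and select the member of $\cH$ with the least estimated inaccuracy. We allow arbitrary weights $w_j(y)\ge0$ and put $\bar w_j=\max_yw_j(y)$. Theorem 3.6 of \cite{ha} bounds the true minus the estimated inaccuracy by a bias term plus a variance term. Both terms involve unobserved errors and propensities. In the worst case, with errors and error deviations bounded by one, they are
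\begin{equation}\label{eq:source}
\mathsf B_w=\frac1n\sum_j\beta_j,\quad
\beta_j=\max_{y,\ p\in\Pi_j(y)}|1-p\,w_j(y)|,\qquad
\mathsf V_w=\sqrt{\frac{\log(2K/\rho)}{2n^2}\sum_j\bar w_j^2}.
\end{equation}
The underlying deviation bound is two-sided and uniform over $\cH$, so it gives $\cE\le2(\mathsf B_w+\mathsf V_w)$ with probability $1-\rho$. This raises two questions.
\begin{enumerate}
\item[1)] \emph{Can better weights make this approach optimal?}
\item[2)] \emph{Which per-pair objective yields the smallest possible generalization bound?}
\end{enumerate}

\section{A Minimax Dynamic Framework}

We first answer question 1) negatively. We then construct the per-pair objective and show that it is optimal. All proofs are in the appendices.

\subsection{Limitations of Reweighted Risk Minimization}

\begin{tcolorbox}
\emph{Core Results}
\begin{enumerate}[leftmargin=*]
\item[1)] \emph{A method that selects a member of $\cH$ can lose linearly in the propensity error and converge at a square-root rate, whatever estimator it minimizes.}
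\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Limitation of Selection]\label{thm:limit}
Let $\cY=\{0,1\}$, $\cA=[0,1]$ and $\ell(a,y)=(a-y)^2$. Let $\Pi_j(y)=[(1-\gamma)\pi,(1+\gamma)\pi]$, where $0\le\gamma\le1$ and $1/n\le\pi\le1/200$. Let $\cH$ consist of the all-zero and all-one matrices, and put $d=\max\{\gamma/4,(32n\pi)^{-1/2}\}$. For every learner with output in $\cH$, some instance has $\Pr(\cE\ge d)\ge1/5$.
\end{theorem}

The theorem covers D-IPS and D-DR with any transformation, exponents, imputation and regularizer. Its case $\gamma=0$ is the familiar weakness of selectors in aggregation \cite{jrt}. On the same problem, the learner below has $\cE=O(d^2\log(2/\rho))$ by Proposition~\ref{prop:rates}.

\subsection{Dynamic Learner Design With a Matching Converse}

\begin{tcolorbox}
\emph{Core Results}
\begin{enumerate}[leftmargin=*]
\item[2)] \emph{One convex problem per pair, solved jointly for the prediction and the error estimate, gives a bound that is finite for all propensities.}
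\item[3)] \emph{For large classes and sparse data, no learner improves the leading constant of this bound.}
\end{enumerate}
\end{tcolorbox}

\paragraph{Design principle.}
A \emph{local model} is a finitely supported law $Q$ of $(X,Y,O)\in\cA\times\cY\times\{0,1\}$. Here $X$ represents the prediction of the best hypothesis at one pair. Let $Z=Y$ if $O=1$ and $Z=\bot$ otherwise, and let $r(x,y)=Q(O=1\mid X=x,Y=y)$. Define
\begin{align*}
G(Q)&=\min_{a:\,\cY\cup\{\bot\}\to\cA}\E_Q\,\ell(a(Z),Y)-\E_Q\,\ell(X,Y),\\
I(Q)&=\KL(Q_{XZ}\,\|\,Q_X\otimes Q_Z),\\
D_j(Q)&=\E_Q\min_{p\in\Pi_j(Y)}\kl\big(r(X,Y),p\big).
\end{align*}
The quantity $G$ is the excess loss of the best rule that sees only $Z$. The mutual information $I$ measures what the pair reveals about the best hypothesis, including what is revealed by being missing. The divergence $D_j$ measures how unlikely the observation frequencies of $Q$ are.

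We consider only local models with $D_j<\infty$. For $0<\lambda<\infty$ and $0<\tau\le\infty$, with $\infty\cdot0=0$, put
\begin{align}
\kappa_j(\lambda,\tau)&=\sup_Q\big\{G(Q)-\lambda I(Q)-\tau D_j(Q)\big\},\nonumber\\
\cV(R,t)&=\frac1n\inf_{\lambda,\tau}\Big\{\lambda R+\tau t+\sum_j\kappa_j(\lambda,\tau)\Big\}.\label{eq:V}
\end{align}
A \emph{trivial model} has a constant label $y$, a constant $X$ minimizing $\ell(\cdot,y)$, and $r\in\Pi_j(y)$. It has $G=I=D_j=0$. Hence $0\le\kappa_j\le1$, and
\begin{equation}\label{eq:scale}
0\le\cV\le1,\qquad \cV(cR,ct)\ge c\,\cV(R,t)\quad\text{for }0<c\le1.
\end{equation}

\paragraph{Per-pair joint optimization.}
Let $\mu$ be a positive probability vector on a finite set $\mathcal X\subset\cA$. Let $\mathcal Z_j$ be the set of symbols that have positive probability at pair $j$ in some instance. For a rule $a:\mathcal Z_j\to\cA$ and positive probability vectors $M(\cdot\mid z)$ on $\mathcal X$, define
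\begin{align}
u(x,y,z)&=\ell(a(z),y)-\ell(x,y)-\lambda\log\frac{M(x\mid z)}{\mu(x)},\nonumber\\
J_j(a,M)&=\max_{x\in\mathcal X,\ y\in\cY,\ p\in\Pi_j(y)}\tau\log\E_{y,p}\,e^{u(x,y,Z)/\tau}.\label{eq:J}
\end{align}
Under $\E_{y,p}$, the symbol $Z$ equals $y$ with probability $p$ and $\bot$ otherwise. For $\tau=\infty$, the expression being maximized is $\E_{y,p}u$.

The objective is convex in $(a,M)$. Since $\tau\log\E e^{u/\tau}=\E u+\Var(u)/(2\tau)+O(\tau^{-2})$ for large $\tau$, it is a bias-variance objective that also retains the higher cumulants. The term $-\lambda\log(M/\mu)$ acts as an estimated error. D-IPS corresponds to the particular choice $M(x\mid z)\propto\mu(x)e^{-o\,w_j(y)\ell(x,y)/\lambda}$.

\begin{lemma}[Value of the Joint Optimization]\label{lem:step}
For every $\mu$, the minimum of $J_j$ is attained and is at most $\kappa_j(\lambda,\tau)$.
\end{lemma}

The \emph{dynamic learner} starts from the uniform distribution $\omega_1$ on $\cH$ and visits the pairs in order. At pair $j$, let $\mu_j$ be the law of $h_j$ for $h\sim\omega_j$. The learner computes a minimizer $(a_j,M_j)$ of \eqref{eq:J} for $\mu=\mu_j$ and sets
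\[
\hat y_j=a_j(z_j),\qquad
\omega_{j+1}(h)=\omega_j(h)\,\frac{M_j(h_j\mid z_j)}{\mu_j(h_j)}.
\]

\begin{theorem}[Generalization Bound]\label{thm:upper}
For every class with $|\cH|\le K$, every instance and every $\rho\in(0,1)$, the dynamic learner satisfies
\[
\cE\le\frac1n\Big\{\lambda R+\tau t+\sum_j\kappa_j(\lambda,\tau)\Big\}
\]
with probability at least $1-\rho$. The same expression with $t=0$ bounds $\E\,\cE$.
\end{theorem}

The bound contains only quantities known to the learner, so $\lambda$ and $\tau$ can be optimized before any label is seen. The optimized bound is smaller than $2(\mathsf B_w+\mathsf V_w)$ for all weights at once.

\begin{theorem}[Comparison With D-IPS and D-DR]\label{thm:compare}
For all nonnegative weights,
\[
\cV(R,t)\le\mathsf B_w+\frac{\sqrt R+\sqrt t}{n}\sqrt{\frac12\sum_j\bar w_j^2}\le\mathsf B_w+\sqrt2\,\mathsf V_w.
\]
\end{theorem}

Our main theorem adds the converse.

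\begin{theorem}[Minimax Generalization Bound]\label{thm:main}
Suppose that $\big(2+(m+1)\log n\big)/\sqrt R\le\varepsilon<1/4$. For all intervals $\Pi_j(y)$ and all $\rho\in(0,1/2]$,
\begin{align*}
(1-4\varepsilon)\,\cV(R,0)-\frac9n&\le\fM(K)\le\cV(R,0),\\
(1-4\varepsilon)\,\cV(R,t)-\frac7{\varepsilon\sqrt n}&\le\fM_\rho(K)\le\cV(R,t).
\end{align*}
\end{theorem}

The remainders do not depend on the propensities or on $\rho$. They decay with the number of all pairs, which for sparse data is much larger than the number of observations.

\begin{corollary}[Sharp Constant]\label{cor:sharp}
Fix a loss for which each label can be predicted with zero loss, but no prediction has zero loss for all labels. Suppose that each $\Pi_j(y)$ contains a value at most $\pi_j$, where $\pi_j\le1/2$. If $n\to\infty$, $R/\log^2n\to\infty$ and $\sum_j\pi_j=o(R\sqrt n)$, then
\[
\fM(K)=(1+o(1))\,\cV(R,0),\qquad \fM_\rho(K)=(1+o(1))\,\cV(R,t),
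\]
uniformly over $\rho\in(0,1/2]$.
\end{corollary}

A class with one free bit per user and one per item already has $R\ge\sqrt n$. At such class sizes, the growth conditions hold whenever the average of the $\pi_j$ tends to zero.

\section{Explicit Rates}\label{sec:rates}

We report no experiments. We instead evaluate $\cV$ for binary labels, $\cA=[0,1]$ and squared error, and address two questions. \textbf{Q1}: What do small and inaccurate propensities cost? \textbf{Q2}: How do the propensities of the two labels combine in the leading constant?

\subsection{Small and Inaccurate Propensities (for Q1)}

Let $\Pi_j(y)=[(1-\gamma_j)\hat p_j(y),(1+\gamma_j)\hat p_j(y)]$ with $0\le\gamma_j\le1$, and suppose that $\pi_j:=\max\{\hat p_j(0),\hat p_j(1)\}\le1/2$. Define
\[
T(s)=\max\Big\{\sum_jv_j:\ 0\le v_j\le1,\ \sum_j\pi_jv_j\le s\Big\}.
\]
Thus $T(s)$ counts the least observed pairs that fit in a total propensity of $s$.

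\begin{proposition}\label{prop:rates}
In this setting,
\[
\frac1{16}\max\Big\{T(R+t),\ \sum_j(\gamma_j^2-4\pi_j)_+\Big\}
\le n\cV(R,t)\le12\,T(R+t)+12\sum_j\gamma_j^2.
\]
\end{proposition}

Take $\hat p_j(y)=\pi$ and $\gamma_j=\gamma$ for all pairs. With $w_j=1/\pi$, the guarantee from \eqref{eq:source} and the guarantee from Proposition~\ref{prop:rates} have the respective orders
\[
\gamma+\sqrt{\frac{\log(2K/\rho)}{n\pi^2}}
\qquad\text{and}\qquad
\gamma^2+\frac{\log(K/\rho)}{n\pi}.
\]
The second remains valid when one label has propensity zero. Small propensities limit the rate only where they are small for both labels.

\subsection{Rating-Dependent Propensities (for Q2)}

\begin{proposition}\label{prop:constant}
Let $\Pi_j(y)=\{p(y)\}$ for all $j$, with $p(0)+p(1)>0$. Then
\[
\cV(R,0)\le\frac{2R}{n\big(\sqrt{p(0)}+\sqrt{p(1)}\big)^2}.
\]
The ratio of the two sides tends to one if $p(0),p(1)\to0$ with a fixed positive ratio and $0<R=o(np(1))$.
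\end{proposition}

If also $R/\log^2n\to\infty$, Theorem~\ref{thm:main} shows that the right side is asymptotically the minimax expected excess risk. The effective propensity is therefore the power mean of order $1/2$ of $p(0)$ and $p(1)$. The worst-case variance of IPS is instead governed by their minimum.

\section{Related Work}

The finite-class bound of \cite{ha} descends from those for IPS \cite{schnabel} and DR \cite{wang}. StableDR \cite{li} obtains finite bounds by self-normalization. Saito et al.\ \cite{saito} give an unbiased loss for implicit feedback, where only positive labels are seen. In off-policy learning, implicit exploration \cite{gabbianelli} and logarithmic smoothing \cite{sakhi} give sharper guarantees under known propensities. Known minimax results cover estimation of one value up to constants \cite{ma}, unbiased estimation in finite populations \cite{aronow}, and policy learning up to logarithms \cite{jin}. Kallus and Zhou \cite{kallus} study policy learning under interval constraints on propensities.

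With complete observations, the closest results concern prediction with expert advice \cite{vovk} and aggregation in expectation \cite{jrt,audibert,hogsgaard} or with high probability \cite{hoeven}. Label-efficient prediction \cite{cls} treats labels revealed at a common rate. Optimizing the prediction and the error estimate together is due to Lattimore and Szepesv\'ari \cite{ls}. Its duality with a regret-information trade-off is developed in \cite{lg}, and a high-probability version appears in \cite{foster}. Lemma~\ref{lem:step} follows this line of argument. Our converse combines the soft covering lemma \cite{han,cuff} with the auxiliary-channel argument used for sphere-packing bounds \cite{ck}. To our knowledge, the new elements are formula \eqref{eq:V}, with separate prices for class size and confidence, and the proof that it is sharp for MNAR learning.

\section{Conclusions}

The minimax excess risk on MNAR data is given to first order by \eqref{eq:V}, and the per-pair objective \eqref{eq:J} attains it. This gives a minimax answer to the design question of \cite{ha}, and the answer requires predictions outside the hypothesis class.

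The result has limits. Optimality is in the worst case over labels and classes of a given size, so error-dependent bounds, including that of \cite{ha}, can be smaller on favorable instances. The converse is sharp when $R\gg\log^2n$ and $\cV$ dominates the additive remainders. The learner needs valid propensity intervals and keeps one weight per hypothesis. An efficient version for matrix factorization is not known to us.

\appendix

\section{Limitations of Reweighted Risk Minimization}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Note that $d\le1/4$. Draw a uniform sign $\sigma$ and then independent labels $y_j\sim\mathrm{Bernoulli}(1/2+\sigma d)$.

If $d=\gamma/4$, set $p_j=\pi/(1+2\sigma d(2y_j-1))$, which lies in $\Pi_j(y_j)$. Each label is then observed at pair $j$ with probability $\pi/2$, so the data are independent of $\sigma$. Otherwise set $p_j=\pi$. The data laws for the two signs then have relative entropy
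\[
n\pi\kl(\tfrac12+d,\tfrac12-d)\le16n\pi d^2=\tfrac12,
\]
so their total variation distance is at most $1/2$ by Pinsker's inequality.

Regard the all-one matrix as the guess $\sigma=1$ and the all-zero matrix as the guess $\sigma=-1$. In both cases the learner guesses wrongly with probability at least $1/4$. A wrong guess has $\cE\ge\sigma(2\bar y-1)$, where $\bar y$ is the average label. This variable has mean $2d$ given $\sigma$. By Hoeffding's inequality it is below $d$ with probability at most $e^{-nd^2/2}\le e^{-1/(64\pi)}<1/20$. Thus $\Pr(\cE\ge d)\ge1/5$ on average over instances, and hence for one of them.
\end{proof}

\section{Proofs of the Upper Bounds}

We use the following form of Sion's theorem \cite{sion}. Let $\Psi$ be a continuous function on a product of two convex subsets of Euclidean spaces, the second of which is compact. If $\Psi$ is convex in its first argument and concave in its second, then $\inf\max\Psi=\max\inf\Psi$.

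\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $d_y(r)=\min_{p\in\Pi_j(y)}\kl(r,p)$. This function is convex because $\kl$ is jointly convex. It is finite and continuous on $[0,1]$ unless $\Pi_j(y)$ is $\{0\}$ or $\{1\}$, in which case it is finite at that point only. We have
\[
D_j(Q)=\sum_{x,y}Q(x,y)\,d_y\Big(\frac{Q(x,y,1)}{Q(x,y)}\Big),
\]
a sum of perspectives of convex functions. Let $\mathcal Q$ be the set of laws on $\mathcal X\times\cY\times\{0,1\}$ with $D_j<\infty$, or with $D_j=0$ when $\tau=\infty$. Then $\mathcal Q$ is compact and convex, and $D_j$ is continuous and convex on it. Every $Q\in\mathcal Q$ has $Z\in\mathcal Z_j$ almost surely.

Let $\Psi(a,M;Q)=\E_Q\,u(X,Y,Z)-\tau D_j(Q)$. The Gibbs variational formula gives
\[
\tau\log\E_{y,p}\,e^{u(x,y,Z)/\tau}=\max_r\big\{\E_{y,r}\,u(x,y,Z)-\tau\kl(r,p)\big\},
\]
where $r$ ranges over values with $\kl(r,p)<\infty$, and $r=p$ when $\tau=\infty$. Taking $Q$ with constant $(X,Y)$ shows that $J_j(a,M)\le\max_{\mathcal Q}\Psi$.

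The function $\Psi$ is continuous, convex in $(a,M)$ and concave in $Q$. For fixed $Q$, the infimum over positive $M$ of $-\E_Q\log M(X\mid Z)$ is the conditional entropy of $X$ given $Z$. Therefore
\[
\inf_{a,M}\Psi=G(Q)-\lambda\big[I(Q)+\KL(Q_X\|\mu)\big]-\tau D_j(Q)\le\kappa_j(\lambda,\tau).
\]
Sion's theorem gives $\inf J_j\le\kappa_j(\lambda,\tau)$.

Finally, $u$ is bounded below, and every symbol in $\mathcal Z_j$ has positive probability under some $(y,p)$. So $J_j\to\infty$ when any entry of $M$ tends to zero. As $J_j$ is continuous, its infimum is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\sum_xM_j(x\mid z)=1$, each $\omega_j$ is a positive probability vector. Let $h^*$ minimize $L_{\rm real}$ over $\cH$, and let $u_j$ be the value of $u(h_j^*,y_j,z_j)$ at step $j$. The logarithms telescope, so
\[
n\cE=\sum_ju_j+\lambda\log\frac{\omega_{n+1}(h^*)}{\omega_1(h^*)}\le\sum_ju_j+\lambda R.
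\]
The triple $(\mu_j,a_j,M_j)$ depends only on $z_1,\dots,z_{j-1}$, which are independent of $z_j$. For finite $\tau$, Lemma~\ref{lem:step} gives
\[
\E\big[e^{u_j/\tau}\mid z_1,\dots,z_{j-1}\big]\le e^{\kappa_j/\tau}.
\]
Hence $\E\exp\big(\sum_j(u_j-\kappa_j)/\tau\big)\le1$. Markov's inequality gives the probability bound, and Jensen's inequality gives the expectation bound. For $\tau=\infty$, the probability bound is vacuous and the lemma gives $\E u_j\le\kappa_j$ directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Fix $j$ and a local model $Q$. Let $p(x,y)$ attain the minimum in the definition of $D_j$, and put
\[
\Delta(x,y)=\sum_{x'}Q_X(x')\ell(x',y)-\ell(x,y)\in[-1,1].
\]
Use the constant rule $a=\E_QX$. Convexity of the loss gives
\[
G\le\E\Delta=\E[(1-w_j(Y)p)\Delta]+\E[w_j(Y)(p-r)\Delta]+\E[w_j(Y)O\Delta],
\]
with $p$, $r$ and $\Delta$ evaluated at $(X,Y)$. The first term is at most $\beta_j$. The second is at most $\bar w_j\sqrt{D_j/2}$ by the inequalities of Pinsker and Jensen.

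The variable $w_j(Y)O\ell(X,Y)$ is a function of $(X,Z)$ with values in $[0,\bar w_j]$. The third term is the difference of its means under $Q_X\otimes Q_Z$ and $Q_{XZ}$, so it is at most $\bar w_j\sqrt{I/2}$. Consequently
\[
\kappa_j(\lambda,\tau)\le\beta_j+\frac{\bar w_j^2}{8\lambda}+\frac{\bar w_j^2}{8\tau}.
\]
Optimizing over $\lambda$ and $\tau$ proves the first inequality. The second follows from $\sqrt R+\sqrt t\le\sqrt{2(R+t)}$.
\end{proof}

\section{Proof of the Converse}

We first extract one hard local model per pair from \eqref{eq:V}. We then plant the best hypothesis in a random class so large that the observations say almost nothing about it.

\begin{lemma}[Hard Local Models]\label{lem:hard}
For $R'>0$ and $t'\ge0$, there are local models $Q_1,\dots,Q_n$ with
\[
\sum_jI(Q_j)\le R',\qquad\sum_jD_j(Q_j)\le t',\qquad\sum_jG(Q_j)\ge n\cV(R',t')-5,
\]
such that every atom of $X$ under every $Q_j$ has mass at least $n^{-m-1}$.
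\end{lemma}

\begin{proof}
For each $j$, allow a finite convex combination of triples $(G,I,D_j)(Q)$. Let $\Phi(s_1,s_2)$ be the supremum of the total of $G$ when the totals of $I$ and $D_j$ are at most $s_1$ and $s_2$. On $[0,\infty)^2$, the function $\Phi$ is concave, nondecreasing and takes values in $[0,n]$.

If $t'>0$, take a supergradient $(\lambda,\tau)\ge0$ of $\Phi$ at $(R',t')$. For any local models,
\[
\sum_jG(Q_j)\le\Phi(R',t')+\lambda\Big(\sum_jI(Q_j)-R'\Big)+\tau\Big(\sum_jD_j(Q_j)-t'\Big).
\]
Taking suprema gives $\lambda R'+\tau t'+\sum_j\kappa_j(\lambda,\tau)\le\Phi(R',t')$. A zero multiplier can be made positive at arbitrarily small cost, since $\kappa_j$ is nonincreasing in both arguments. Thus $n\cV(R',t')\le\Phi(R',t')$. For $t'=0$, apply the same argument to $\Phi(\cdot,0)$ with $\tau=\infty$.

Choose feasible combinations with value at least $\Phi(R',t')-1$. Optimizing their mixing weights is a linear program with $n$ equality constraints and two budget constraints. An optimal vertex has at most $n+2$ positive weights, so at most two pairs use more than one model. Give those pairs trivial models. The budgets still hold, and the value falls by at most $2$.

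It remains to enlarge the atoms. Partition $[0,1]^m$ into $n^m$ cubes of side $1/n$. Merge the values of $X$ whose loss vectors $(\ell(x,y))_y$ share a cube into one of those values. Then send each value of mass below $n^{-m-1}$ to the heaviest value. This last step moves mass at most $1/n$.

We have replaced $X$ by a function of $X$ and left the law of $(Y,O)$ unchanged. By data processing, $I$ does not increase. By convexity of $d_y$, neither does $D_j$. Finally $\E\ell(X,Y)$ rises by at most $2/n$ at each pair, which costs at most $2$ in total.
\end{proof}

The next lemma is a standard one-shot form of soft covering \cite{han,cuff}. We include its short proof.

\begin{lemma}[Soft Covering]\label{lem:cover}
Let $h^1,\dots,h^K$ be i.i.d.\ on a finite set, and let $k$ be an independent uniform index. Generate $S$ from $h^k$ through a finite channel, and put $\iota(h,s)=\log[\Pr(s\mid h)/\Pr(s)]$. For every $\zeta$, the total variation distance between the law of $((h^1,\dots,h^K),S)$ and the product of its two marginals is at most
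\[
\Pr\big(\iota(h^k,S)>\zeta\big)+\tfrac12\sqrt{e^\zeta/K}.
\]
\end{lemma}

\begin{proof}
The density with respect to the product law is $F=K^{-1}\sum_le^{\iota(h^l,S)}$, and the distance is $\frac12\E|F-1|$ under that law. Write $F=F_1+F_2$, where $F_1$ collects the terms with $\iota\le\zeta$. Given $S$, the terms are i.i.d., so $\E[F\mid S]=1$ and $\Var(F_1\mid S)\le e^\zeta/K$. Also
\[
\E\big|F_2-\E[F_2\mid S]\big|\le2\E F_2=2\Pr(\iota(h^k,S)>\zeta).
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds put $R'=(1-4\varepsilon)R$. Put $t'=0$ for the expectation bound and $t'=(1-4\varepsilon)t$ for the probability bound. Take $Q_j$ from Lemma~\ref{lem:hard}. Write $\mu_j$ for its $X$-marginal, $r_j$ for its function $r$, and
\[
\Gamma=\sum_jG(Q_j),\qquad\Lambda=(m+1)\log n.
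\]
By assumption, $\varepsilon^2R\ge(2+\Lambda)^2$.

\emph{Step 1: two laws.}
Draw $K$ hypotheses with independent entries $h_j^l\sim\mu_j$, and let $\cH$ be the set they form. Draw a uniform index $k$ and set $X_j=h_j^k$. Independently over $j$, draw $Y_j\sim Q_j(\cdot\mid X_j)$. Let $p_j\in\Pi_j(Y_j)$ minimize $\kl(r_j(X_j,Y_j),\cdot)$. Then $(Y_j,p_j)_{j\le n}$ is an instance.

Under $\PP$, draw the indicators independently with probabilities $p_j$. Under the auxiliary law $\QQ$, use the probabilities $r_j(X_j,Y_j)$. Then
\begin{equation}\label{eq:kl}
\KL(\QQ\|\PP)=\sum_jD_j(Q_j)\le t'.
\end{equation}
Under $\QQ$, the triples $(X_j,Y_j,O_j)$ are independent with laws $Q_j$.

Fix an arbitrary learner for each of the finitely many possible classes. The output is then a function of the hypotheses, the symbols $Z_1,\dots,Z_n$ and an independent random seed. Steps 2 and 3 take place under $\QQ$.

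\emph{Step 2: the class is almost uninformative about any two pairs.}
Let $\iota_l=\log[Q_l(X_l\mid Z_l)/\mu_l(X_l)]$. Then $\iota_l\le\Lambda$, $\E\iota_l=I(Q_l)$ and $\E e^{-\iota_l}\le1$.

For $x\le\Lambda$ we have $x^2\le(2+\Lambda)(x+e^{-x}-1)$. For $x\le0$ this follows from $e^{-x}\ge1-x+x^2/2$, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. Hence $\E\iota_l^2\le(2+\Lambda)I(Q_l)$. Put $s=\varepsilon/(2+\Lambda)$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E e^{s\iota_l}\le\exp\big(s(1+\varepsilon)I(Q_l)\big).
\]
Fix $i\ne j$. As $(1+\varepsilon)R'\le(1-3\varepsilon)R$, Markov's inequality gives
\[
\QQ\Big(\sum_{l\ne i,j}\iota_l>(1-2\varepsilon)R\Big)\le e^{-s\varepsilon R}\le e^{-2-\Lambda}\le\frac1{2n}.
\]
Apply Lemma~\ref{lem:cover} to $S=(Z_1,\dots,Z_n,X_i,Y_i,X_j,Y_j)$. Its information density is
\[
\iota(h^k,S)=\sum_{l\ne i,j}\iota_l-\log\mu_i(X_i)-\log\mu_j(X_j)\le\sum_{l\ne i,j}\iota_l+2\Lambda.
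\]
With $\zeta=(1-2\varepsilon)R+2\Lambda$, the second term in the lemma is $\frac12e^{\Lambda-\varepsilon R}\le1/(2n)$, because $\varepsilon R\ge2\Lambda$. Thus the joint law of the hypotheses and $S$ is within total variation distance $1/n$ of the product law.

\emph{Step 3: the excess risk under $\QQ$.}
Define
\begin{align*}
g_j(a,z)&=\E_{Q_j}[\ell(a,Y)-\ell(X,Y)\mid Z=z],\\
\phi_j&=\ell(\hat y_j,Y_j)-\ell(X_j,Y_j)-g_j(\hat y_j,Z_j),\\
\psi_j&=\min_ag_j(a,Z_j)-G(Q_j).
\end{align*}
Under the product law of Step 2, condition on the hypotheses, the seed and all the symbols. The predictions are then fixed. The pairs $(X_i,Y_i)$ and $(X_j,Y_j)$ are independent, with laws $Q_i(\cdot\mid Z_i)$ and $Q_j(\cdot\mid Z_j)$. So $\phi_j$ and $\phi_i\phi_j$ have mean zero under the product law. Since $|\phi_j|\le2$, under $\QQ$ we obtain
\[
|\E\phi_j|\le\frac4n,\qquad|\E\phi_i\phi_j|\le\frac8n,\qquad\E\Big(\sum_j\phi_j\Big)^2\le12n.
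\]
The $\psi_j$ are independent and centered, with variances at most one. Put $\Xi=\sum_j(\phi_j+\psi_j)$. Comparing the learner with $h^k\in\cH$ gives
\begin{equation}\label{eq:xi}
n\cE\ge\Gamma+\Xi,\qquad\E_\QQ\Xi\ge-4,\qquad\E_\QQ\Xi^2\le(\sqrt{12}+1)^2n\le20n.
\end{equation}

\emph{Step 4: return to $\PP$.}
If $t'=0$, then $\QQ=\PP$ by \eqref{eq:kl}. Lemma~\ref{lem:hard}, \eqref{eq:scale} and \eqref{eq:xi} give
\[
\E_\PP\cE\ge(1-4\varepsilon)\cV(R,0)-9/n.
\]
The left side is an average over classes and instances, and the learners were arbitrary. This proves the lower bound on $\fM(K)$.

Now let $t'=(1-4\varepsilon)t$ and $A=\{n\cE>\Gamma-5\sqrt n/\varepsilon\}$. By \eqref{eq:xi} and Markov's inequality, $\QQ(A)\ge1-\varepsilon^2$. The binary entropy of $\QQ(A)$ is therefore at most $\varepsilon^2\log(e/\varepsilon^2)\le2\varepsilon$. Data processing in \eqref{eq:kl} yields
\[
(1-4\varepsilon)t\ge\kl\big(\QQ(A),\PP(A)\big)\ge(1-\varepsilon^2)\log\frac1{\PP(A)}-2\varepsilon.
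\]
If $\PP(A)\le\rho$, this forces $(4-\varepsilon)t\le2$, which contradicts $t\ge\log2$ and $\varepsilon<1/4$. So $\PP(A)>\rho$, and $A$ has probability greater than $\rho$ for some class and instance. Since the learners were arbitrary,
\[
\fM_\rho(K)\ge\frac\Gamma n-\frac5{\varepsilon\sqrt n}
\ge(1-4\varepsilon)\cV(R,t)-\frac5n-\frac5{\varepsilon\sqrt n}.
\]
Finally, $5/n\le2/(\varepsilon\sqrt n)$.
\end{proof}

\section{Proofs of the Sharp Constant and the Explicit Rates}

Since $\kappa_j\ge0$, we have $\kappa_j\ge v_j(G-\lambda I-\tau D_j)(Q_j)$ for any local models $Q_j$ and any $v_j\in[0,1]$. Consequently
\begin{equation}\label{eq:weak}
\sum_jv_jI(Q_j)\le R\ \text{ and }\ \sum_jv_jD_j(Q_j)\le t
\quad\Longrightarrow\quad n\cV(R,t)\ge\sum_jv_jG(Q_j).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Put $b=\min_am^{-1}\sum_y\ell(a,y)>0$. Let $Y$ be uniform, let $X$ be a zero-loss prediction of $Y$, and let $r(x,y)=r(y)\in\Pi_j(y)$ be at most $\pi_j$. Then $G\ge b/2$ and $D_j=0$. One can generate $Z$ by revealing $Y$ with probability $\pi_j$ and then erasing some revealed labels. Data processing therefore gives $I\le\pi_j\log m$. Using equal $v_j$ in \eqref{eq:weak},
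\[
\cV(R,t)\ge\cV(R,0)\ge\frac b2\min\Big\{1,\frac R{(\log m)\sum_j\pi_j}\Big\}.
\]
Thus $\sqrt n\,\cV(R,0)\to\infty$. Apply Theorem~\ref{thm:main} with $\varepsilon$ equal to the larger of $(2+(m+1)\log n)/\sqrt R$ and $(\sqrt n\,\cV(R,0))^{-1/2}$, which tends to zero.
\end{proof}

For binary labels and squared error, write $W=Q(Y=1\mid X)$. The constant rule $a=\E Y$ gives
\begin{equation}\label{eq:var}
G(Q)\le\Var(Y)-\E\Var(Y\mid X)=\Var(W).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
\emph{Upper bound.} Fix a pair and omit its index. First let $\pi>0$, and assume by symmetry that $\pi=\hat p(1)$. Let $p\in\Pi(1)$ minimize $\kl(r(X,1),\cdot)$, and put $U=Wr(X,1)=Q(Z=1\mid X)$. Since $(\sqrt r-\sqrt p)^2\le\kl(r,p)$, the following bounds hold in $L^2(Q_X)$:
\[
\|\sqrt{W\pi}-\sqrt{Wp}\|\le\gamma\sqrt\pi,\qquad
\|\sqrt{Wp}-\sqrt U\|\le\sqrt D,\qquad
\|\sqrt U-\sqrt{\E U}\|\le\sqrt I.
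\]
Hence $\Var(\sqrt W)\le3(\gamma^2+(I+D)/\pi)$. Squaring is $2$-Lipschitz on $[0,1]$, so $\Var(W)\le4\Var(\sqrt W)$. With \eqref{eq:var} and $G\le1$,
\[
G\le12\gamma^2+12\min\{1,(I+D)/\pi\}.
\]
It follows that $\kappa(12\theta,12\theta)\le12\gamma^2+12(1-\theta\pi)_+$ for $\theta>0$. This also holds when $\pi=0$. Linear programming duality gives $T(s)=\inf_{\theta>0}\{\theta s+\sum_j(1-\theta\pi_j)_+\}$, which proves the upper bound.

\emph{Lower bound.} Let $X=Y$ be uniform. With $r(x,y)=\hat p_j(y)$ we have $G\ge1/8$, $I\le\pi_j$ and $D_j=0$, as in the preceding proof. With $r=0$ we have $G=1/4$, $I=0$ and $D_j\le-\log(1-\pi_j)\le2\pi_j$. The function $T$ is concave and nonnegative, so \eqref{eq:weak} gives
\[
n\cV(R,t)\ge\max\{T(R)/8,\ T(t/2)/4\}\ge T(R+t)/16.
\]
Next let $X=1/2\pm\gamma_j/4$ with equal probabilities and $Y\sim\mathrm{Bernoulli}(X)$. Set $r(x,y)=\hat p_j(y)/(2Q(y\mid x))$, which lies in $\Pi_j(y)$. Then $Z$ is independent of $X$, so $I=D_j=0$. Moreover,
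\[
G\ge\frac{1-\pi_j}4-\Big(\frac14-\frac{\gamma_j^2}{16}\Big)=\frac{\gamma_j^2-4\pi_j}{16}.
\]
Apply \eqref{eq:weak} with $v_j=1$ where this is positive and $v_j=0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Put $c=(\sqrt{p(0)}+\sqrt{p(1)})^2$. Let $P_w$ be the law of $Z$ when $Y\sim\mathrm{Bernoulli}(w)$ is observed with probability $p(Y)$. If $D_j=0$, then $I=\E\KL(P_W\|P_\nu)$, where $\nu=\E W$.

For $0<\nu<1$, the function $w\mapsto\KL(P_w\|P_\nu)$ and its derivative vanish at $\nu$. Its second derivative is at least
\[
\frac{p(1)}w+\frac{p(0)}{1-w}\ge c.
\]
Thus $I\ge c\Var(W)/2$, which is also true for $\nu\in\{0,1\}$. By \eqref{eq:var}, $\kappa_j(2/c,\infty)=0$. This proves the upper bound.

For the lower bound take $\nu=\sqrt{p(1)/c}$, which is fixed along the sequence. Let $X=\nu\pm d$ with equal probabilities, for a small fixed $d>0$. Let $Y\sim\mathrm{Bernoulli}(X)$ and $r(x,y)=p(y)$. Then $D_j=0$ and $G\ge d^2-\max_yp(y)/4$. The symbol $\bot$ contributes $O(p(1)^2)$ to the second derivative above, so Taylor's formula gives
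\[
I=\frac{cd^2}2\big(1+O(d)+O(p(1))\big).
\]
Eventually $v_j=R/(nI)\le1$, and \eqref{eq:weak} gives $\cV(R,0)\ge RG/(nI)$. Pass to the limit along the sequence and then let $d\to0$.
\end{proof}

\end{document}
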